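# Ratifiability under correlated trembles: the possible limits of sample-average learning

Claude

*Autonomous unpublished manuscript*

## Setup

We consider an agent that faces the same decision problem in rounds $1,2,\dots$. In each round it submits a mixed strategy. The environment may react to this strategy as well as to the actions drawn from it. The agent's Q-values are sample averages of the utilities it has received.

Theorem 1 of the note *Relation to ratifiability* [1] gives a necessary condition for the agent's strategies to converge to $p$. It excludes anthropic uncertainty and requires expected utilities to be continuous in the strategy. We remove both restrictions and obtain a condition that is necessary **and sufficient** for $p$ to be the limit of some such agent (Theorem 1). Of the problem we assume only finitely many observations and actions and the bounds (1) below. For finite game trees with infinite exploration, we then reduce the condition to a finite certificate (Theorem 4).

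Let $O$ be a finite set of observations, let $A_o$ be the finite nonempty set of actions at $o$, and let $X=\{(o,a):a\in A_o\}$. A *strategy* $s$ assigns a distribution on $A_o$ to each $o$. We write $s(x)$ for the probability it gives to the pair $x$, and $\Delta$ for the set of strategies. All distances are in the maximum norm.

A *decision problem* assigns to each $s$, measurably, the distribution of a *record* $(K_x,V_x)_{x\in X}$. The integer $K_x\ge0$ says how often $x$ is counted in the round, and $V_x$ is the utility credited to it. For some constant $C\geq1$ and all $s,x$ we assume
$$|V_x|\le C,\qquad \mathbb E_s[K_x^2]\le C\,\mathbb E_s[K_x]. \tag{1}$$
The second bound holds whenever $K_x\le C$.

An observation may occur several times in a round. With *SIA counts*, $K_x$ is the number of occurrences of $x$. With *SSA counts*, it is the indicator that $x$ occurs. These correspond to the two kinds of Q-values proposed in [1] for anthropic problems. Since $V_x$ may depend on $x$, different observations may also belong to different players.

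Put $w_x(s)=\mathbb E_s[K_x]$ and $r_x(s)=\mathbb E_s[K_xV_x]$. By (1), $w_x\le C$ and $|r_x|\le Cw_x$. For a finitely supported distribution $\mu$ on $\Delta$, write $w_x(\mu)$ and $r_x(\mu)$ for their expectations under $\mu$. Where the denominators are positive, let
$$U(x,s)=\frac{r_x(s)}{w_x(s)},\qquad U(x,\mu)=\frac{r_x(\mu)}{w_x(\mu)}.$$
Thus $U(x,\mu)$ averages the values $U(x,s)$ with weights that depend on $x$.

A *learner* fixes initial Q-values $Q_1\in\mathbb R^X$ and chooses the strategy $P_i$ of round $i$ from the history, possibly at random. Given the history and $P_i$, the record $(K_{i,x},V_{i,x})_x$ has the distribution assigned to $P_i$. A Q-value keeps its initial value until its pair is first counted. After that,
$$Q_{n+1}(x)=\frac{\sum_{i\le n}K_{i,x}V_{i,x}}{\sum_{i\le n}K_{i,x}}.$$
A run *abandons* $x$ if $\sum_iK_{i,x}<\infty$. A *continuous policy* is a learner with $P_i=\pi_i(Q_i)$ for continuous maps $\pi_i:\mathbb R^X\to\Delta$.

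## Definitions of ratifiability

We first describe how the agent responds to its Q-values in the limit.

- A *rule* $G$ assigns to each $q\in\mathbb R^X$ a nonempty convex set $G(q)\subseteq\Delta$, and has a closed graph.
- A run *follows* $G$ if $p\in G(q)$ for every cluster point $(q,p)$ of $(Q_i,P_i)$.
- A policy *follows* $G$ if $\operatorname{dist}(\pi_{i_k}(y_k),G(y))\to0$ whenever $i_k\to\infty$ and $y_k\to y$. All its runs then follow $G$.

The *greedy rule* $G_0(q)$ consists of the strategies that use, at each $o$, only maximizers of $q(o,\cdot)$. Softmax with vanishing temperature follows it, as does $\varepsilon$-greedy with vanishing $\varepsilon$.

If $\pi_i\to\pi_\infty$ locally uniformly and $\pi_\infty$ is continuous, the policy follows $G(q)=\{\pi_\infty(q)\}$. The note [1] states only pointwise convergence. We read it as locally uniform, because its proof passes to the limit in $\pi_i(Q_i)$.

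Now let $L\subseteq\Delta$ be nonempty and compact, and let $Z\subseteq X$.

- A vector $q\in\mathbb R^X$ is *$(L,Z)$-consistent* if there are finitely supported distributions $\mu_k$ on $\Delta$ such that:

  **(C1)** $\max_{s\in\operatorname{supp}\mu_k}\operatorname{dist}(s,L)\to0$;

  **(C2)** $w_x(\mu_k)>0$ and $U(x,\mu_k)\to q(x)$ for all $x\notin Z$;

  **(C3)** $w_z(\mu_k)/m_k\to0$ for all $z\in Z$, where $m_k=\min\big(\{1\}\cup\{w_x(\mu_k):x\notin Z\}\big)$.

- A strategy $p$ is *$(G,Z)$-ratifiable* if $p\in G(q)$ for some $(\{p\},Z)$-consistent $q$.

We call this ratifiability under *correlated trembles*: a single draw from $\mu_k$ perturbs $p$ at all observations at once. The set $Z$ will be the set of abandoned pairs, so infinite exploration is the case $Z=\emptyset$. By Carathéodory's theorem, applied to the vectors $(w_x(s),r_x(s))_x$, each $\mu_k$ may be taken to have at most $J=2|X|+1$ atoms.

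Ratifiability goes back to Jeffrey [3]. The closest earlier result is due to Bell, Linsefors, Oesterheld and Skalse [2]. They show that an agent that becomes greedy, and whose Q-values become accurate, can converge only to a ratifiable policy. They establish accuracy, and the existence of ratifiable policies, for continuous and fully observed processes. Their condition is a necessary one. It also covers bootstrapped updates, which we do not treat. Ratifiability with SIA beliefs is studied as a static notion by Piccione and Rubinstein [4] and by Cooper, Oesterheld and Conitzer [5].

If each $\mu_k$ is a point mass at a fully mixed strategy, we obtain the kind of consistency used in sequential equilibrium [6]; see also Jehiel and Samet's valuation equilibrium [7]. Satpathy [8] studies logit learning with pooled values at a fixed temperature, and the limits of its equilibria as the temperature falls. His "least-rarity consistency" is related to the rankings in Theorem 4. Correlated trembles appear in Myerson [9], plausibility orders in Bonanno [10], and convexified payoffs at discontinuities in Simon and Zame [11]. What we add is the exact correspondence with the limits of learning, together with the description of those limits in trees.

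## Results

**Theorem 1.** *Fix a decision problem satisfying (1), a rule $G$, a set $Z\subseteq X$ and a strategy $p$. The following are equivalent.*

1. *Some learner has, with positive probability, a run that follows $G$, abandons exactly the pairs in $Z$, and satisfies $P_i\to p$.*
2. *$p$ is $(G,Z)$-ratifiable.*
3. *For every $\eta>0$ there is a continuous policy that follows $G$ and, with probability at least $1-\eta$, abandons exactly the pairs in $Z$ and satisfies $P_i\to p$.*

When these conditions hold, we call $p$ a *possible limit for $(G,Z)$*.

*Proof.* Clearly 3 implies 1. We prove the other implications with a compact set $L$ in place of $\{p\}$, since the last section uses them in that form.

**Step 1: a law of large numbers.** Let $W_x(n)=\sum_{i\le n}w_x(P_i)$ and $R_x(n)=\sum_{i\le n}r_x(P_i)$. We claim that almost surely, $x$ is abandoned exactly when $W_x(n)$ stays bounded, and that otherwise
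$$\frac{\sum_{i\le n}K_{i,x}}{W_x(n)}\to1,\qquad Q_{n+1}(x)-\frac{R_x(n)}{W_x(n)}\to0. \tag{2}$$

Let $\xi_i$ be either $K_{i,x}-w_x(P_i)$ or $K_{i,x}V_{i,x}-r_x(P_i)$. Given the history and $P_i$, it has mean zero and variance at most $C^3w_x(P_i)$. The same information determines $W_x(i)$, and
$$\sum_i\frac{w_x(P_i)}{(1+W_x(i))^2}\le\sum_i\left(\frac1{1+W_x(i-1)}-\frac1{1+W_x(i)}\right)\le1.$$
So the partial sums of $\sum_i\xi_i/(1+W_x(i))$ form an $L^2$-bounded martingale and converge almost surely.

If $W_x(n)\to\infty$, Kronecker's lemma gives $\sum_{i\le n}\xi_i=o(W_x(n))$, which yields (2). If $W_x(n)$ is bounded, Abel's test shows that $\sum_i\xi_i$ converges, so $\sum_iK_{i,x}<\infty$.

**Step 2: every cluster point of the Q-values is consistent.** Fix a run on which Step 1 holds. Suppose it abandons exactly $Z$ and has $\operatorname{dist}(P_i,L)\to0$. Let $Q_{n_k+1}\to q$ along a subsequence. Choose integers $l_k\to\infty$ so slowly that $l_k=o(n_k)$ and $l_k=o(W_x(n_k))$ for every $x\notin Z$. Let $\mu_k$ be the empirical distribution of $P_{l_k+1},\dots,P_{n_k}$.

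Condition (C1) holds because $l_k\to\infty$. Also
$$(n_k-l_k)\,w_x(\mu_k)=W_x(n_k)+O(l_k),\qquad (n_k-l_k)\,r_x(\mu_k)=R_x(n_k)+O(l_k).$$
Together with (2), this gives (C2). It also gives $(n_k-l_k)m_k\to\infty$. For $z\in Z$, the quantity $(n_k-l_k)w_z(\mu_k)\le W_z(n_k)$ is bounded, so (C3) holds. Thus $q$ is $(L,Z)$-consistent.

The sequence $Q_i$ is bounded, so it has a cluster point $q$. If $P_i\to p$ and the run follows $G$, then $p\in G(q)$. Taking $L=\{p\}$ shows that 1 implies 2.

**Step 3: a schedule that realizes a consistent vector.** Let $q$ be $(L,Z)$-consistent, witnessed by distributions $\mu_k$ with at most $J$ atoms. After passing to a subsequence and renumbering, we may assume
$$\sum_{z\in Z}w_z(\mu_k)\le \frac{\eta\, m_k}{k\,2^{k+2}}.$$

We build a deterministic sequence of strategies $s_1,s_2,\dots$ in stages. Stage $k$ consists of $T_k=\lceil k/m_k\rceil\le 2k/m_k$ ticks. At tick $t$, we append to the sequence every atom $s$ of $\mu_k$ for which $\lfloor t\mu_k(s)\rfloor>\lfloor(t-1)\mu_k(s)\rfloor$. Stage $k$ appends at least $k-J$ terms, so the sequence is infinite. By (C1), $\operatorname{dist}(s_i,L)\to0$.

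Throughout tick $t$, the number of uses of an atom $s$ in the current stage lies between $t\mu_k(s)-2$ and $t\mu_k(s)$. Suppose that $s_n$ is appended at tick $t$ of stage $k$. Put $t_k=t$, and $t_j=T_j$ for $j<k$. Then for every bounded function $h$ on $\Delta$,
$$\sum_{i\le n}h(s_i)=\sum_{j\le k}t_j\,\mathbb E_{\mu_j}[h]+O(k). \tag{3}$$

Consider the learner that starts from $Q_1=q$ and always plays $P_i=s_i$. For $x\notin Z$ we have $\sum_{j\le k}t_jw_x(\mu_j)\ge k(k-1)/2$. Applying (3) to $w_x$ and $r_x$ therefore gives $W_x(n)\to\infty$ and
$$\frac{R_x(n)}{W_x(n)}=\frac{\sum_{j\le k}t_jw_x(\mu_j)U(x,\mu_j)}{\sum_{j\le k}t_jw_x(\mu_j)}+o(1)\to q(x).$$
By Step 1, almost surely $x$ is not abandoned and $Q_i(x)\to q(x)$.

The expected total count of all pairs in $Z$ is at most $\sum_kT_k\sum_{z\in Z}w_z(\mu_k)\le\eta/2$. So with probability at least $1-\eta/2$, no pair in $Z$ is ever counted. Their Q-values then stay at $q(z)$, and $Q_i\to q$.

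By Egorov's theorem, there are deterministic numbers $\delta_i>0$ with $\delta_i\to0$ such that the event
$$\mathcal E=\{\|Q_i-q\|\le\delta_i\text{ for all }i,\text{ and exactly the pairs in }Z\text{ are abandoned}\}$$
has probability at least $1-\eta$.

**Step 4: turning the schedule into a policy.** Suppose in addition that $L\subseteq G(q)$. We first construct a continuous policy $\sigma$ that follows $G$, using the standard approximate selection argument [12]. Choose $g(v)\in G(v)$ for each $v$. Let $\sigma_i(y)$ be the average of the $g(v)$ over $v\in i^{-1}\mathbb Z^X$, with weights proportional to $\max\{0,1/i-\|y-v\|\}$. This is continuous in $y$.

Since the graph of $G$ is closed and $\Delta$ is compact, $\operatorname{dist}(g(v),G(y))\to0$ as $v\to y$. The distance to the convex set $G(y)$ is a convex function. Hence $\sigma$ follows $G$.

Let $\chi_i:\mathbb R^X\to[0,1]$ be continuous, equal to $1$ within distance $\delta_i$ of $q$, and equal to $0$ beyond distance $2\delta_i$. Start from $Q_1=q$ and set
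$$\pi_i(y)=\chi_i(y)\,s_i+(1-\chi_i(y))\,\sigma_i(y).$$
Let $y_k\to y$ and $i_k\to\infty$. If $y\ne q$, then $\pi_{i_k}(y_k)=\sigma_{i_k}(y_k)$ for large $k$. If $y=q$, then both $s_{i_k}$ and $\sigma_{i_k}(y_k)$ approach the convex set $G(q)$. So $\pi$ follows $G$.

As long as $\|Q_i-q\|\le\delta_i$, this policy plays $s_i$. It can therefore be coupled with the learner of Step 3 so that the two agree until that inequality first fails. Hence $\mathcal E$ has the same probability under both. On $\mathcal E$ we have $P_i=s_i$ for all $i$, and $Q_i\to q$. Taking $L=\{p\}$ shows that 2 implies 3. □

Call the problem *regular at $p$* if, for every $x$, the function $U(x,\cdot)$ extends to one that is continuous at $p$, and $c\,s(x)\le w_x(s)\le s(x)/c$ near $p$ for some $c>0$. The problems of [1] are regular when every observation has probability bounded away from zero near $p$.

**Corollary 2 (Weak and Strong Ratifiability).** *Let the problem be regular at $p$.*

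*(a) $p$ is a possible limit for $(G,Z)$ with some $Z$ if and only if $p\in G(b)$ for a vector $b$ with $b(x)=U(x,p)$ whenever $p(x)>0$.*

*(b) $p$ is a possible limit for $(G,\emptyset)$ if and only if $p\in G(U(\cdot,p))$.*

*Proof.* By continuity, every $(\{p\},Z)$-consistent vector agrees with $U(\cdot,p)$ outside $Z$. If $p(x)>0$, then $w_x(\mu_k)$ is eventually bounded away from zero, so $x\notin Z$ by (C3). This proves necessity in both parts.

For sufficiency in (a), let each $\mu_k$ be the point mass at $p$ and let $Z=\{x:p(x)=0\}$. For (b), use point masses at fully mixed strategies tending to $p$. □

For $G=\{\pi_\infty\}$, necessity gives Theorems 1 and 3 of [1]. The bound there on the unused coordinates of $b$ follows from the assumed monotonicity of $\pi_\infty$. Without anthropics, the lower bound on $w_x$ can be dropped for this direction, provided each observation occurs infinitely often. Indeed, Step 1 then shows that no pair with $p(x)>0$ is abandoned.

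For $G=G_0$, the possible limits in regular problems are exactly the weakly ratifiable strategies. With infinite exploration they are exactly the strongly ratifiable ones, where ties with unused actions are allowed.

Without continuity, a strongly ratifiable strategy need not exist. A possible limit with infinite exploration still does, provided that mixing reaches every pair.

**Theorem 3.** *Suppose that $w_x(s)>0$ for every $x$ and every fully mixed $s$. Then every rule $G$ admits a possible limit for $(G,\emptyset)$.*

*Proof.* For each $k$, choose finitely many fully mixed strategies whose open balls of radius $1/k$ cover $\Delta$. For $y\in\Delta$, let $\mu_k^y$ give each chosen $s$ a weight proportional to $\max\{0,1/k-\|y-s\|\}$. Then $y\mapsto U(\cdot,\mu_k^y)$ is continuous.

Kakutani's theorem gives $p_k$ such that $p_k\in G(q_k)$, where $q_k=U(\cdot,\mu_k^{p_k})$. Along a subsequence, $(q_k,p_k)\to(q,p)$. Then $p\in G(q)$, and the distributions $\mu_k^{p_k}$ show that $q$ is $(\{p\},\emptyset)$-consistent. Apply Theorem 1. □

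*Example 1.* In Death in Damascus, let Death wait in the city that the agent is more likely to choose, and in Damascus in case of a tie. Survival pays 1 and death pays 0. No strategy is strongly ratifiable. The problem is regular everywhere except at the 50-50 strategy. By Corollary 2 and Theorem 3, that strategy is the unique possible limit for $(G_0,\emptyset)$.

Regularity can also fail in ordinary game trees, at observations that $p$ never reaches. Call a problem *finite* if a round results in one of finitely many episodes $e$, each with a fixed record $(K_x(e),V_x(e))_x$ and with probability
$$c_e(s)\prod_{x}s(x)^{n_x(e)}.$$
Here $c_e$ is continuous and strictly positive, the $n_x(e)$ are nonnegative integers, and each pair is counted in some episode. This covers finite trees with imperfect recall, with SIA or SSA counts, whose chance probabilities are positive and continuous in $s$. It also covers predictors that sample the strategy a bounded number of times.

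Fix $p$ and let $D=\{x:p(x)=0\}$ be its set of *trembles*. Put
$$d(e)=(n_x(e))_{x\in D},\qquad M=\{d(e): e\text{ an episode}\},\qquad \gamma(e)=c_e(p)\prod_{x\notin D}p(x)^{n_x(e)}.$$
We write $y^d=\prod_{x\in D}y(x)^{d_x}$.

A *ranking* is a pair of functions $\rho:M\to\mathbb R$ and $\nu:M\to(0,\infty)$. Among the episodes with $K_x(e)>0$, let $E_x$ be the set of those that minimize $\rho(d(e))$. The *valuation* of the ranking is
$$q(x)=\frac{\sum_{e\in E_x}\gamma(e)\,\nu(d(e))\,K_x(e)V_x(e)}{\sum_{e\in E_x}\gamma(e)\,\nu(d(e))\,K_x(e)}. \tag{4}$$
So each action is judged by the most plausible episodes in which it is counted. We distinguish two kinds of ranking.

- A ranking is *monotone* if $\rho(d)<\rho(d')$ whenever $d\le d'$ coordinatewise and $d\ne d'$.
- A ranking is *monomial* if there are finitely many tuples $(\beta_j,\lambda_j,\alpha_j,y_j)$, with $\beta_j\in\mathbb R$, $\lambda_j>0$ and $\alpha_j,y_j\in(0,\infty)^D$, such that
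$$\rho(d)=\min_j\big(\beta_j+\langle\alpha_j,d\rangle\big),\qquad \nu(d)=\sum_{j\text{ attaining the minimum}}\lambda_j\,y_j^{\,d}.$$

**Theorem 4.** *In a finite problem, $p$ is a possible limit for $(G,\emptyset)$ if and only if $p\in G(q)$ for the valuation $q$ of some monomial ranking. At most $J$ tuples are needed.*

*If no episode repeats a tremble, that is, if $M\subseteq\{0,1\}^D$, then the equivalence also holds with "monotone" in place of "monomial".*

*Proof.* By Theorem 1, the first part follows once we show that the $(\{p\},\emptyset)$-consistent vectors are the valuations of monomial rankings. Suppose that $\mu_k$ satisfies (C1) and has fully mixed atoms. Put $Y_k(d)=\sum_s\mu_k(s)s^d$. Under $\mu_k$, episode $e$ has probability $(1+o(1))\gamma(e)Y_k(d(e))$. Since utilities are bounded,
$$U(x,\mu_k)=\frac{\sum_e\gamma(e)Y_k(d(e))K_x(e)V_x(e)}{\sum_e\gamma(e)Y_k(d(e))K_x(e)}+o(1). \tag{5}$$

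**Step 1: monomial rankings give consistent vectors.** For small $\tau>0$, let $s_j(x)=y_j(x)\tau^{\alpha_j(x)}$ for $x\in D$. At each observation, distribute the remaining probability in proportion to $p$. These strategies are fully mixed and tend to $p$ as $\tau\to0$.

Give $s_j$ a weight proportional to $\lambda_j\tau^{\beta_j}$. Up to a factor independent of $d$,
$$Y(d)=\sum_j\lambda_j\,y_j^{\,d}\,\tau^{\beta_j+\langle\alpha_j,d\rangle}=(\nu(d)+o(1))\,\tau^{\rho(d)}. \tag{6}$$
So (5) tends to (4) as $\tau\to0$.

**Step 2: consistent vectors come from monomial rankings.** This step extends the idea of Kreps and Wilson's labellings [6] to several atoms. Let $\mu_k$ witness the consistency of $q$. Since $w$ and $r$ are continuous, we may perturb its atoms to be fully mixed. Allowing repetitions, we may assume that it has exactly $J$ atoms $s_{k,j}$, with weights $\lambda_{k,j}>0$.

Let $\theta_k$ be the vector with coordinates $\theta_k(j,0)=\log\lambda_{k,j}$ and $\theta_k(j,x)=\log s_{k,j}(x)$ for $x\in D$. Define the linear forms
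$$\ell_{j,d}(\theta)=\theta(j,0)+\sum_{x\in D}d_x\,\theta(j,x),$$
so that $Y_k(d)=\sum_j\exp\ell_{j,d}(\theta_k)$. Let $\Phi$ consist of all differences $\ell_{j,d}-\ell_{j',d'}$ with $d,d'\in M$, and all coordinate forms $\theta(j,x)$ with $x\in D$. Pass to a subsequence along which every form in $\Phi$ has a limit in $[-\infty,\infty]$. The coordinate forms tend to $-\infty$ by (C1).

Let $H$ be the common kernel of the forms with finite limits. Write $\theta_k=\theta_k'+\theta_k''$ with $\theta_k'\in H^\perp$ and $\theta_k''\in H$. Those forms separate the points of $H^\perp$, so $\theta_k'$ converges to some $\theta'$. Every other form in $\Phi$ therefore has the same infinite limit along $\theta_k''$ as along $\theta_k$. Put $\theta''=\theta_k''$ for one sufficiently large $k$. Then every form in $\Phi$ has the same limit along the ray $\theta'+T\theta''$, as $T\to\infty$, as along $\theta_k$.

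The fraction in (5) is an average of the $V_x(e)$ over pairs $(j,e)$ with $K_x(e)>0$. The weight of $(j,e)$ is the reciprocal of
$$\sum_{j',\,e':\,K_x(e')>0}\frac{\gamma(e')K_x(e')}{\gamma(e)K_x(e)}\exp\big(\ell_{j',d(e')}-\ell_{j,d(e)}\big).$$
The limit of this weight is determined by the limits of the forms in $\Phi$. So the fraction also tends to $q(x)$ along the ray. Now set
$$\tau=\exp(-T),\quad \lambda_j=\exp\theta'(j,0),\quad y_j(x)=\exp\theta'(j,x),$$
$$\beta_j=-\theta''(j,0),\quad \alpha_j(x)=-\theta''(j,x)>0.$$
Along the ray, $Y(d)$ has the form (6). Hence $q$ is the valuation of this monomial ranking.

**Step 3: no repeated trembles.** Every monomial ranking is monotone, because the $\alpha_j$ are positive. Conversely, let $M\subseteq\{0,1\}^D$, regard its elements as subsets of $D$, and let $(\rho,\nu)$ be monotone.

For each $S\in M$ we define one tuple. Let $\alpha_S$ equal $\epsilon$ on $S$ and $\Lambda$ elsewhere. Let $\beta_S=\rho(S)-\epsilon|S|$, $\lambda_S=\nu(S)$ and $y_S\equiv1$. For $S'\in M$,
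$$\beta_S+\langle\alpha_S,S'\rangle=\rho(S)-\epsilon\,|S\setminus S'|+\Lambda\,|S'\setminus S|.$$
If $S=S'$, this equals $\rho(S')$. If $S\supsetneq S'$, it exceeds $\rho(S')$ for small $\epsilon>0$, by monotonicity. Otherwise it exceeds $\rho(S')$ for large $\Lambda$. Since $M$ is finite, one choice of $\epsilon$ and $\Lambda$ works throughout. The minimum over $S$ is then attained only at $S=S'$, so these tuples produce $(\rho,\nu)$. □

*Example 2 (a dominated limit).* A fair coin sends the agent to $o_1$ or $o_2$. At either, it can *stay* and receive 5, or *go*. After going it observes $o_3$, has forgotten where it came from, and chooses $a$ or $b$ with the following utilities.

| | from $o_1$ | from $o_2$ |
|---|---|---|
| $a$ | 4 | 0 |
| $b$ | 6 | 2 |

Under every belief, $b$ beats $a$ by 2. A sequentially rational agent therefore plays $b$ and goes at $o_1$.

Nevertheless, $p=(\text{stay},\text{stay},a)$ is a possible limit for $(G_0,\emptyset)$. Write $g_1,g_2$ for going at $o_1,o_2$. Give the sets
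$$\emptyset,\quad\{g_1\},\quad\{g_2\},\quad\{g_2,b\},\quad\{g_1,b\}$$
the ranks $0,1,2,3,4$, and let $\nu\equiv1$. This ranking is monotone. It values staying at 5, $g_1$ at 4, $g_2$ at 0, $a$ at 4 and $b$ at 2. So $p$ is the unique greedy strategy.

For an explicit learner, put $\tau=i^{-1/5}/2$ in round $i$. Give $(g_1,g_2,b)$ the probabilities $(\tau,\tau^3,\tau^3)$ in odd rounds and $(\tau^3,\tau^2,\tau)$ in even rounds. The expected numbers of episodes of ranks $1,2,3,4$ grow like $n^{4/5},n^{3/5},n^{2/5},n^{1/5}$. By (2), the Q-values converge almost surely to the valuation above. From some round on, the learner is thus $\varepsilon$-greedy with observation-dependent rates.

This is Simpson's paradox, with the round number as the common cause of the agent's location and its action. It does not conflict with [1] or [2], because $U((o_3,a),\cdot)$ has no limit at $p$.

*Example 3 (repeated trembles).* At $o_1$ the agent can stay, ending the round with utility 2, or move left or right. After one move it faces $o_1$ again, and after two it reaches $o_2$. There, $a$ pays 1 if the two moves differed and 0 otherwise, while $b$ pays $2/3$.

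Let $p=(\text{stay},a)$ and $\nu\equiv1$. Rank each $d$ by its number of trembles, except that "one left and one right" gets rank $3/2$. This ranking is monotone, values $a$ at 1, and makes $p$ greedy. But if $s$ moves left and right with probabilities $u$ and $v$, then
$$U((o_2,a),s)=\frac{2uv}{(u+v)^2}\le\frac12.$$
The same bound holds for every $\mu$, so $p$ is not a possible limit for $(G_0,\emptyset)$. Thus the second part of Theorem 4 can fail in anthropic problems.

The exploration rates in Example 2 oscillate. The next result shows that some such irregularity is necessary.

Call $v\in\mathbb R^{A_o}$ a *common valuation* at $(o,p)$ if, for every $\delta>0$, it lies in the closed convex hull of the vectors $(U((o,a),s))_{a\in A_o}$. Here $s$ ranges over the strategies within $\delta$ of $p$ at which all these values are defined. In a common valuation, all actions are averaged with the same weights.

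**Theorem 5.** *Fix an observation $o$ and suppose that $w_{(o,a)}(s)=\kappa(s)\,s(o,a)$ for some function $\kappa$ and all $a,s$. This holds for SIA counts. For any learner, consider the runs such that:*

- *the run follows $G_0$, converges to a strategy $p$, and abandons no pair at $o$;*
- *from some round on, $P_i(o,b)=\varepsilon_i\zeta_b$ for all $b$ with $p(o,b)=0$, where $\zeta_b>0$ and $\varepsilon_i$ is non-increasing. Both may depend on the run.*

*On almost every such run, $p(o,\cdot)$ uses only maximizers of a single common valuation at $(o,p)$.*

*Proof.* Fix such a run on which Step 1 of the proof of Theorem 1 holds, and let $S$ be the support of $p(o,\cdot)$. If $S=A_o$, put $\varepsilon_i=1$. Otherwise $\varepsilon_i>0$, since no pair at $o$ is abandoned. Discard finitely many initial rounds, so that the second hypothesis always holds and every action at $o$ has positive probability. Discard also the rounds with $\kappa(P_i)=0$.

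Write $\kappa_i=\kappa(P_i)$, $u_i=(U((o,a),P_i))_a$ and $N_i=\sum_{t\le i}\kappa_t$. Define
$$F_i=\frac{\sum_{t\le i}\kappa_tu_t}{N_i},\qquad H_i=\frac{\sum_{t\le i}\varepsilon_t\kappa_tu_t}{\sum_{t\le i}\varepsilon_t\kappa_t}.$$
Both denominators diverge. By (2), the Q-value of $b\notin S$ after round $i$ is $H_i(b)+o(1)$. The Q-value of $a\in S$ is $F_i(a)+o(1)$, because $P_t(o,a)$ has a positive limit. Let $\bar Q_i$ be the largest Q-value at $o$ after round $i$. Since the run follows $G_0$,
$$F_i(a)=\bar Q_i+o(1)\quad(a\in S),\qquad H_i(b)\le\bar Q_i+o(1)\quad(b\notin S). \tag{7}$$

Summation by parts gives
$$\sum_{t\le i}\varepsilon_t\kappa_tu_t=\sum_{t<i}(\varepsilon_t-\varepsilon_{t+1})N_tF_t+\varepsilon_iN_iF_i.$$
The coefficients on the right are nonnegative and sum to $\sum_{t\le i}\varepsilon_t\kappa_t$. So $H_i$ is a convex combination of $F_1,\dots,F_i$ in which the weight of each fixed $F_t$ tends to zero. Let $m=\liminf\bar Q_i$. By (7), for all $a,a'\in S$,
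$$H_i(a)-H_i(a')\to0,\qquad \liminf H_i(a)\ge m.$$

Choose a subsequence along which $\bar Q_i\to m$ and $H_i\to v$. Then $v$ is constant on $S$, and $v(a)\ge m\ge v(b)$ for $a\in S$ and $b\notin S$. Finally, $v$ is a common valuation, because $P_t\to p$ and the weight of any fixed initial segment in $H_i$ tends to zero. □

The second hypothesis holds for every convergent run of $\varepsilon$-greedy with uniform tie-breaking whose rate at $o$ decreases to zero. This is because the set of greedy actions is then eventually constant. In Example 2 every common valuation prefers $b$, so such a learner cannot converge to $a$ while exploring infinitely often.

### Notes for generalization

- The policy in part 3 of Theorem 1 depends on the problem and on $p$. The theorem describes the limits of the whole class of learners that follow $G$. A particular algorithm may have fewer limits, or none [2].
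- All results concern sample averages of realized utilities. We make no claim about other step sizes or bootstrapped targets.
- Theorem 5 is only a necessary condition. We have not characterized the limits attainable with non-increasing exploration rates.

## Ratifiability of frequencies

The note [1] argues informally that action frequencies may converge to a strategy that is not ratifiable. When the Q-values converge and nothing is abandoned, we can say exactly which frequencies occur. The strategies themselves need not converge.

**Theorem 6.** *Fix a decision problem satisfying (1), a rule $G$, and $q,f\in\mathbb R^X$. Consider the event that the run follows $G$, abandons no pair, and satisfies*
$$Q_i\to q,\qquad \frac1n\sum_{i\le n}K_{i,x}\to f(x)\quad\text{for all }x.$$
*The following are equivalent.*

1. *Some learner gives this event positive probability.*
2. *$q$ is $(G(q),\emptyset)$-consistent, with witnesses $\mu_k$ such that $w_x(\mu_k)\to f(x)$ for all $x$.*
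3. *For every $\eta>0$, some continuous policy that follows $G$ gives this event probability at least $1-\eta$.*

*Proof.* We refer to the steps in the proof of Theorem 1. Since $W_x(n)\le Cn$, (2) lets us replace the frequency condition by $W_x(n)/n\to f(x)$.

Assume 1. On the event, all cluster points of $P_i$ lie in $G(q)$, so Step 2 applies with $L=G(q)$. Its distributions satisfy $w_x(\mu_k)\to f(x)$ because $l_k=o(n_k)$. This gives 2.

Assume 2, and apply Steps 3 and 4 with $L=G(q)$. We have $\sum_{j\le k}t_j\ge k(k-1)/2$. Equation (3), with $h=1$ and with $h=w_x$, then gives $W_x(n)/n\to f(x)$ on $\mathcal E$. This gives 3, which implies 1. □

For instance, take one decision per round at a single observation, with $U$ continuous on $\Delta$ and $G=G_0$. Any weak limit $\mu$ of the $\mu_k$ is supported on $G_0(q)$ and has mean $f$. Every action with $f(a)>0$ therefore satisfies
$$\frac1{f(a)}\int s(a)\,U(a,s)\,d\mu(s)=\max_b q(b).$$
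So the actions in use are equally good conditional on being taken under $\mu$, although the values $U(a,f)$ may differ. Bell et al. [2] give related necessary conditions on frequencies for nearly deterministic agents.
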